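# Geometric Separation using Arbitrary Sparsifying Frames and Affine Cycle Spinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointlike and curvelike structures in a planar image can be separated by minimizing the $\ell_1$ norms of their coefficients in two frames. This has been proved for particular frames, whose coherence is estimated from their construction. We show that no coherence assumption is needed once the $\ell_1$ norms are averaged over affine motions of the frames. Suppose that at scale $2^{-j}$, up to rapidly decaying tails, one frame represents points by about $2^{aj}$ coefficients and another represents modulated arcs by about $2^{bj}$ coefficients. If $2a+b<1$, the averaged problem with an explicit weight separates finitely many points from a smooth closed curve, with error $O(2^{-Nj})$ for every $N$. For $a=0$ the threshold $b<1$ is sharp. For every pair of optimally sparse frames, the weight $2^{\theta j}$ succeeds if $|\theta|<1/4$ and fails if $|\theta|>1/4$. Averaging cannot be omitted: we construct a tight frame, sparsity equivalent to curvelets, for which the unaveraged problem fails on every unit circle.

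## 1. Introduction

Maps of the sky show clusters lying on filaments, and one would like to split such a picture into a pointlike and a curvelike layer. Morphological component analysis [18] offers a recipe: choose for each layer a frame in which it is sparse, and minimize the sum of the two $\ell_1$ norms. Donoho and Kutyniok [9, 10] proved that the recipe works at fine scales when wavelets are paired with curvelets or with shearlets. In passing from one dictionary to the other they used the *sparsity equivalence* of curvelets and shearlets.

This raises a question about the recipe itself. Does *any* frame that is sparse for points, paired with *any* frame that is sparse for curves, separate the two? We show that the answer is no for the original minimization problem. After averaging over affine maps it is yes, under assumptions that only count coefficients.

### 1.1 Sparsity and Incoherence

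Guarantees for $\ell_1$ separation traditionally have two hypotheses: the components are sparse, and the two systems are incoherent [8, 11]. In geometric separation the second hypothesis takes the form of small *cluster coherence* [9, 10]. It has been verified for wavelets with curvelets and shearlets [9, 10, 14], with three-dimensional shearlets [13], and with $\alpha$-shearlets [6]. Abstract theorems for general frames retain it as an assumption [5, 6]. The theory of parabolic molecules [12] unifies many constructions, but presupposes that each element is localized in phase space.

Incoherence can also be created by a uniformly random rotation of the signal space [15], but such a rotation does not respect the geometry of images. We instead average over affine maps of the plane, which send points to points and curves to curves. This is an affine version of the *cycle spinning* of Coifman and Donoho [3]. As far as we know, no earlier result derives geometric separation from sparsity assumptions alone.

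### 1.2 The Separation Problem

We use the model of [9]. The observed signal is

$$f=\mathcal P+\mathcal C,\qquad \mathcal P=\sum_{k=1}^n|x-x_k|^{-3/2},\qquad \mathcal C=\int_0^1\delta_{\tau(t)}\,dt, \tag{1}$$

where $\tau:\mathbb R/\mathbb Z\to\mathbb R^2$ is $C^\infty$ and $\tau'\ne0$. The points may lie on the curve.

Write $\lambda=2^j$, $m=\lambda^{1/2}$ and $\hat h(\xi)=\int h(x)e^{-ix\cdot\xi}dx$. Fix a real $V\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}V(2^{-j}r)^2=1$, and let $\hat F_j(\xi)=V(|\xi|/\lambda)$. The pieces $f_j=F_j*f$, $\mathcal P_j=F_j*\mathcal P$ and $\mathcal C_j=F_j*\mathcal C$ belong to the subband $\mathcal H_j$ of $L^2$ functions with spectrum in $\lambda/2\le|\xi|\le2\lambda$. The task is to recover $\mathcal P_j$ and $\mathcal C_j$ from $f_j$.

### 1.3 Two Sparsity Exponents

Let $\Phi=(\phi_i)$ be any frame for $L^2(\mathbb R^2)$, not necessarily tight, and put $\Phi^Th=(\langle h,\phi_i\rangle)_i$. An *arc at scale $j$* is a rigid motion of a measure $\int\beta(t)\delta_{(t,u(t))}dt$, where $\beta$ is supported in $[-2,2]$ and

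$$|\beta^{(k)}|\le C_km^k\ \ (k\ge0),\qquad |u'|\le C_1,\qquad |u^{(k)}|\le C_km^{k-2}\ \ (k\ge2).$$

Thus brightness and curvature are bounded, and may vary over distances $2^{-j/2}$.

**Definition 1.** A family of functions depending on $j$ is *$\lambda^c$-sparse* in $\Phi$, where $c\ge0$, if for all $\varepsilon,N>0$ there is a constant $D$ such that each member $h$ has an index set $T$ with

$$\#T\le D\lambda^{c+\varepsilon},\qquad \|1_{T^c}\Phi^Th\|_1\le D\lambda^{-N}.$$

The frame has *point exponent $a$* if the functions $F_j*\delta_y$, $y\in\mathbb R^2$, are $\lambda^a$-sparse. It has *curve exponent $b$* if, for every sequence $(C_k)$, the functions $F_j*\nu$ with $\nu$ an arc at scale $j$ are $\lambda^b$-sparse.

Radial and Meyer wavelets have $a=0$ and $b=1$. Curvelets have $b=1/2$ (Lemma 3), and so do smooth bandlimited shearlets, by almost orthogonality [12]. Nothing is assumed about the shape or position of the frame elements. For example, one may pair them off arbitrarily and replace each pair by its sum and difference.

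### 1.4 Cycle-Spun Frames

Fix a real, nonzero Schwartz window $\zeta$ with spectrum in the unit disc, and put $\phi_i^j=\zeta\cdot(F_j*\phi_i)$. Consider the affine maps

$$\alpha(x)=y+sR_\omega Mx,\qquad d\alpha=s^{-3}\,dy\,ds\,d\omega\,dM,$$

where $y\in\mathbb R^2$, $s>0$, $R_\omega$ is a rotation, and $M$ is a real matrix with $\|M-I\|\le1/4$. Let $U_\alpha h=|\det\alpha'|^{-1/2}h\circ\alpha^{-1}$. The *spun norm* of $h\in\mathcal H_j$ is

$$\|h\|_\Phi=\sum_i\int|\langle h,U_\alpha\phi_i^j\rangle|\,d\alpha=\int\big\|\Phi^T\big(F_j*(\zeta\,U_\alpha^{-1}h)\big)\big\|_1\,d\alpha .$$

For $j\ge2$ only $s\in[1/16,16]$ contributes, and we restrict $\alpha$ accordingly. Given two frames and a weight $w_j>0$, we solve

$$(\mathrm{SPUN})\qquad(\mathcal P_j^\star,\mathcal C_j^\star)\in\operatorname*{argmin}_{S_1,S_2\in\mathcal H_j}\ w_j\|S_1\|_{\Phi_1}+\|S_2\|_{\Phi_2}\quad\text{subject to }S_1+S_2=f_j .$$

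Our weights are calibrated by the average $\ell_1$ cost of a normalized point,

$$L_j(\Phi)=\lambda^{-1}\sum_i\|\phi_i^j\|_1=\lambda^{-1}\int|\zeta(y)|\,\|\Phi^T(F_j*\delta_y)\|_1\,dy. \tag{2}$$

### 1.5 Outline

Section 2 gives an uncertainty principle and a separation criterion for spun frames. Section 3 verifies the criterion from sparsity alone. We obtain separation whenever $\Phi_1$ has point exponent $a$, $\Phi_2$ has curve exponent $b$, and $2a+b<1$ (Theorem 1). For optimal frames we find the range of successful weights up to its endpoints (Theorem 2). Theorem 3 shows that without spinning even sparsity equivalence to curvelets is insufficient.

Throughout, $j$ is large. In proofs we fix a small $\varepsilon>0$ and a large $N$. Implied constants may depend on these, on the frames and on the model (1). Exponents denoted by $C$ are independent of $\varepsilon$ and $N$. We write $X\lessapprox Y$ for $X\lesssim\lambda^{C\varepsilon}Y$, and call a quantity *negligible* if it is smaller than every power of $\lambda^{-1}$.

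## 2. General Component Separation for Spun Frames

### 2.1 An Uncertainty Principle

Spinning lets us compare the norm of an unknown frame with the $L^1$ and $L^\infty$ norms.

**Lemma 1.** *Let $L=L_j(\Phi)<\infty$ and $h\in\mathcal H_j$. Then*

- (a) $\sum_i\int|\langle h,U_\alpha\phi_i^j\rangle|^2d\alpha\asymp\|h\|_2^2$ *and* $\|h\|_2\lesssim\|h\|_\Phi$;
- (b) $L^{-1}\lambda\|h\|_1\lesssim\|h\|_\Phi\lesssim L\lambda\|h\|_1$;
- (c) $L\|h\|_\infty\lesssim\lambda\|h\|_\Phi$.

*Proof.* Plancherel's theorem in $y$ and polar coordinates give Calderón's formula for each generator separately:

$$\int\langle h,U_\alpha\phi_i^j\rangle U_\alpha\phi_i^j\,d\alpha=c_ih,\qquad c_i\asymp\lambda^{-2}\|\phi_i^j\|_2^2. \tag{3}$$

The frame bounds give

$$\|\phi_i^j\|_2\lesssim1,\qquad\sum_i\|\phi_i^j\|_2^2=\int\zeta(y)^2\|\Phi^T(F_j*\delta_y)\|_2^2\,dy\asymp\lambda^2. \tag{4}$$

This proves (a), since each coefficient is $O(\|h\|_2)$.

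The upper bound in (b) follows from Fubini's theorem. For the lower bound, call $i$ *good* if $\|\phi_i^j\|_1\le K\lambda^{-1}L\|\phi_i^j\|_2^2$. For a large constant $K$, the good indices carry at least half of the sum in (4). Sum (3) over these indices and take $L^1$ norms.

For (c) it suffices, by translation invariance, to bound $h(0)$. Fix $i$ and $M$, and put $\phi=U_M\phi_i^j$. Parametrize the similarities $g$ by $g^{-1}x=y+s^{-1}R_{-\omega}x$. Then

$$s^{-1}\langle h,U_g\phi\rangle=(2\pi)^{-2}\int s^{-2}\hat h(R_\omega\xi/s)\,\overline{\hat\phi(\xi)e^{iy\cdot\xi}}\,d\xi .$$

Integrating against $d\omega\,ds/s$ gives $(2\pi)^2h(0)\overline{(|D|^{-2}\phi)(y)}$. Now take $L^1$ norms in $y$ and use Bernstein's inequality $\|\phi\|_1\lesssim\lambda^2\||D|^{-2}\phi\|_1$. We obtain

$$\lambda^{-2}|h(0)|\,\|\phi\|_1\lesssim\int|\langle h,U_g\phi\rangle|\,dy\,ds\,d\omega.$$

Integration in $M$ and summation in $i$ finish the proof. ∎

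Write $L_k=L_j(\Phi_k)$ for $k=1,2$. Since $\|h\|_2^2\le\|h\|_1\|h\|_\infty$, any two spun frames satisfy

$$\|h\|_2^2\lesssim\frac{L_1}{L_2}\,\|h\|_{\Phi_1}\|h\|_{\Phi_2}. \tag{5}$$

This has the form of the uncertainty principle of [11], with $L_1/L_2$ in the role of mutual coherence.

### 2.2 A Separation Criterion

A *cluster* is a measurable set $T$ of pairs $(i,\alpha)$. We write $|T|$ for its measure and $\|h\|_T$ for the part of $\|h\|_\Phi$ coming from $T$. Its cluster coherence against point masses is

$$\mu_c(T)=\lambda^{-1}\sup_x\sum_i\int_{\{\alpha:(i,\alpha)\in T\}}|U_\alpha\phi_i^j(x)|\,d\alpha.$$

The next statement adapts the argument of [10, Proposition 2.1].

**Proposition 1.** *Let $L_1,L_2<\infty$, let $T_1,T_2$ be clusters for $\Phi_1,\Phi_2$, and put $\delta=w_j\|\mathcal P_j\|_{T_1^c}+\|\mathcal C_j\|_{T_2^c}$. There is $c>0$, independent of $j$, such that if*

$$w_j|T_1|\,L_1/L_2\le c\qquad\text{and}\qquad\mu_c(T_2)\,L_1/w_j\le c, \tag{6}$$

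*then every solution of* (SPUN) *satisfies $\|\mathcal P_j^\star-\mathcal P_j\|_2=\|\mathcal C_j^\star-\mathcal C_j\|_2\lesssim\delta$.*

*Proof.* By Lemma 1 the objective is coercive on $L^2$ and finite at $(\mathcal P_j,\mathcal C_j)$. It is weakly lower semicontinuous by Fatou's lemma, so solutions exist.

Put $h=\mathcal P_j^\star-\mathcal P_j=\mathcal C_j-\mathcal C_j^\star$ and $X=w_j\|h\|_{\Phi_1}+\|h\|_{\Phi_2}<\infty$. Minimality and the triangle inequality, applied on and off the clusters, give

$$X\le2\big(w_j\|h\|_{T_1}+\|h\|_{T_2}\big)+2\delta.$$

By Cauchy–Schwarz, Lemma 1(a) and (5),

$$w_j\|h\|_{T_1}\lesssim w_j|T_1|^{1/2}\|h\|_2\lesssim\big(w_j|T_1|L_1/L_2\big)^{1/2}X.$$

By Lemma 1(b),

$$\|h\|_{T_2}\le\mu_c(T_2)\lambda\|h\|_1\lesssim\mu_c(T_2)L_1w_j^{-1}X.$$

For small $c$ we get $X\le4\delta$, and $\|h\|_2\lesssim X$. ∎

## 3. Geometric Separation from Sparsity Alone

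The main task is to bound $\mu_c(T_2)$ for a frame about which we know only Definition 1. We first show that its elements have small supports in phase space. We then show that a randomly moved curve is seldom tangent to a small set.

### 3.1 Singularities with General Profiles

We shall use two immediate consequences of Definition 1. A $\lambda^c$-sparse function $h$ satisfies $\|\Phi^Th\|_1\lessapprox\lambda^{c/2}\|h\|_2+\lambda^{-N}$. It also has $\lessapprox\lambda^c$ coefficients of modulus above $\lambda^{-N}$, and the moduli of the others sum to $O(\lambda^{C-N})$.

**Lemma 2.** *If $\Phi$ has a point exponent or a curve exponent, then*

$$\|\Phi^T(F_j*h)\|_1\lesssim\lambda^C\|h\|_1 \tag{7}$$

*for all integrable functions and finite measures $h$. Moreover:*

- *(a) Point exponent $a$ makes $F_j*h$ a $\lambda^a$-sparse family for $h(x)=G(\lambda(x-y))$, with $G$ in a bounded subset of Schwartz space.*
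- *(b) Curve exponent $b$ makes $F_j*h$ a $\lambda^b$-sparse family for all rigid motions $h$ of $G(x_1,\lambda(x_2-u(x_1)))$. Here $u$ is as in Section 1.3, $G(t,v)$ vanishes for $|t|>2$, and $|\partial_t^k\partial_v^lG|\le C_{k,l,q}\,m^k(1+|v|)^{-q}$ for all $k,l,q$.*

*Proof.* It suffices to prove (7) for $h=\delta_y$, and under the point hypothesis this is immediate. Under the curve hypothesis, take an even bump $\beta$ equal to $1$ near $0$, and average the straight arc $\int\beta(t)\delta_{(t,0)}dt$ over rotations. The result is $\beta(|x|)/(\pi|x|)$. For large $|\xi|$ its Fourier transform is $2/|\xi|$ plus a term that decays rapidly with all derivatives. Dividing by it on the support of $\hat F_j$ expresses $F_j*\delta_y$ as a superposition of filtered arcs with total mass $O(\lambda)$. This gives (7).

For (a) and (b), replace $h$ by its Riemann sum $h'$ with step $\lambda^{-1-\varepsilon}$. In (a) we discretize both variables, and in (b) only $x_2-u(x_1)$. Convolve $h-h'$, in the discretized variables, with a smooth low-pass kernel at scale $\lambda^{-1}$ that reproduces $F_j$. By Poisson summation the result is negligible in $L^1$. The terms of $h'$ at distance more than $\lambda^{\varepsilon-1}$ from the point or graph are negligible as well. By (7) both may be discarded. What remains is a combination of $O(\lambda^{4\varepsilon})$ point masses or arcs with bounded coefficients. ∎

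### 3.2 Phase Space Supports

A point of phase space is a pair $z=(x,\pm e)$, with $e$ a unit vector. As in [9] we use Hart Smith's quasi-metric [17], here in the form

$$\rho(z,z')^2=|\langle e,x-x'\rangle|+|\langle e',x-x'\rangle|+|x-x'|^2+\angle(\pm e,\pm e')^2.$$

A ball $B(z,r)$ with $r\lesssim1$ projects into a rectangle of size $O(r)\times O(r^2)$. The *lift* of a curve consists of its points together with their normals. Lifts of regular $C^2$ curves are Lipschitz with respect to $\rho$.

A *packet* at $z=(x_0,\pm e)$ is a function

$$\lambda^{3/4}G\big(\lambda\langle e,x-x_0\rangle,\ m\langle e^\perp,x-x_0\rangle\big),$$

where $\hat G$ has uniformly bounded derivatives of each order and is supported in a fixed compact subset of $\{\xi_1>0\}$.

Let $\Gamma=(\gamma_\mu)$ be the complex Parseval frame of curvelets [1, 2]. Let $\Delta$ index the curvelets whose scale is within a fixed distance of $j$, chosen so that they suffice to expand every $\phi_i^j$. For $\mu\in\Delta$, the curvelet $\gamma_\mu$ is a packet at a point $z_\mu=(x_\mu,\pm e_\mu)$. Each ball of radius $1/m$ contains $O(1)$ of these points.

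The following estimate is standard; compare [10].

**Lemma 3.** *Let $\nu$ be an arc and $\gamma$ a packet at distance $\rho$ from the lift of $\nu$. Then $|\langle\nu,\gamma\rangle|\lesssim_q\lambda(1+m\rho)^{-q}$ for every $q$. In particular, curvelets have curve exponent $1/2$.*

*Proof.* Cut $\nu$ smoothly into pieces of length $1/m$, and assume $m\rho$ is large. Let $\vartheta$ be the angle between $\pm e$ and the normal of a piece.

Suppose $\vartheta\ge c\rho$, and rescale the piece to unit length. For $\xi\in\operatorname{supp}\hat\gamma$, the phase $\xi\cdot x$ then has first derivative $\gtrsim m\vartheta$ along the piece and bounded higher derivatives. Integration by parts gives the bound.

If $\vartheta<c\rho$ with $c$ small, then $\lambda|\langle e,x-x_0\rangle|+\lambda|x-x_0|^2\gtrsim(m\rho)^2$ throughout the piece. The spatial decay of $\gamma$ now gives the bound. ∎

The next proposition turns a count of coefficients into geometric information. Its proof combines random signs, as in the hypercube arguments of [7], with a discrete Frostman lemma and the second moment method.

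**Proposition 2.** *Let $\Phi$ have curve exponent $b$. There are sets $Z_i\subset\Delta$ and finite families $\mathcal B_i$ of balls, with radii $1/m\le r_B\lesssim1$, such that:*

- *(a) $\sum_i\sum_{\mu\in\Delta}|\langle\phi_i^j,\gamma_\mu\rangle|\lesssim\lambda^C$ and $\sum_i\sum_{\mu\notin Z_i}|\langle\phi_i^j,\gamma_\mu\rangle|\lesssim\lambda^{C-N}$;*
- *(b) for $\mu\in Z_i$, the ball $B(z_\mu,\lambda^\varepsilon/m)$ lies in a member of $\mathcal B_i$;*
- *(c) the numbers $H_i=\sum_{B\in\mathcal B_i}r_B^3$ satisfy $\sum_iH_i\lessapprox\lambda^b$.*

*Proof.* Put

$$Z_i=\{\mu\in\Delta:\ |x_\mu|\le\lambda^\varepsilon,\ |\langle\phi_i^j,\gamma_\mu\rangle|>\lambda^{-N}\}.$$

Split the indices with $|x_\mu|\le\lambda^\varepsilon$ into $O(\lambda^{2\varepsilon})$ classes, so that in each class, after a rigid motion, $x_\mu=(t_\mu,v_\mu)\in[-\frac12,\frac12]^2$ and the long side of $\gamma_\mu$ has slope $s_\mu\in[-1,1]$. We work in one class. Fix $\chi\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$.

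*Step 1: each graph meets few of the $Z_i$.* For $u$ as in Section 1.3, let $\Delta(u)$ consist of the $\mu$ in the class with

$$|u(t_\mu)-v_\mu|\le m^{-2},\qquad|u'(t_\mu)-s_\mu|\le m^{-1}.$$

For such $\mu$, the function $\lambda^{-3/4}\gamma_\mu$ is uniformly Schwartz in the variables $m(x_1-t_\mu)$ and $\lambda(x_2-u(x_1))$. Only $O(1)$ of these $t_\mu$ lie in any interval of length $1/m$. Hence, for every choice of signs,

$$h=\lambda^{-3/4}\,\zeta\sum_{\mu\in\Delta(u)}\pm\gamma_\mu$$

has the form required in Lemma 2(b), apart from the term $(1-\chi(x_1))h$, which is negligible in $L^1$. So $F_j*h$ is $\lambda^b$-sparse.

If $Z_i$ meets $\Delta(u)$, then flipping one sign shows that $|\langle F_j*h,\phi_i\rangle|>\lambda^{-N-1}$ for at least half of the choices of signs. Therefore

$$\#\{i:Z_i\cap\Delta(u)\ne\emptyset\}\lessapprox\lambda^b. \tag{8}$$

In the same way each single $F_j*(\zeta\gamma_\mu)$ is $\lambda^b$-sparse. This proves (a) for the $O(\lambda^{2+2\varepsilon})$ indices with $|x_\mu|\le\lambda^\varepsilon$. The other indices contribute negligibly, by (7) and the rapid decay of $\|\zeta\gamma_\mu\|_1$ in $|x_\mu|$.

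*Step 2: a random graph.* Let

$$u(t)=X+Yt+\frac1j\sum_{0\le l\le j/2}\ \sum_{|k|\le2^l}4^{-l}\big(X_{lk}+Y_{lk}(2^lt-k)\big)\chi(2^lt-k).$$

All variables are independent. The $X_{lk},Y_{lk}$ are uniform on $[-1,1]$, and $X,Y$ are uniform on a large fixed interval centered at $0$. Every such $u$ satisfies the bounds of Section 1.3 with fixed constants. We claim that

$$\Pr(\mu\in\Delta(u))\asymp m^{-3},\qquad\Pr(\mu,\mu'\in\Delta(u))\lesssim j^2m^{-3}\big(1+m\rho(z_\mu,z_{\mu'})\big)^{-3}. \tag{9}$$

The first estimate follows by integrating in $X$ and $Y$.

For the second, put $d=|t_\mu-t_{\mu'}|$. The event is empty unless $\rho(z_\mu,z_{\mu'})\lesssim d+1/m$, so we may assume $d\ge6/m$. Choose $l$ with $3\cdot2^{-l}\le d<6\cdot2^{-l}$, and let $k=\lfloor2^lt_{\mu'}\rfloor$. The pair $(X_{lk},Y_{lk})$ does not affect $(u,u')(t_\mu)$. It moves $(u,u')(t_{\mu'})$ affinely, with Jacobian $j^{-2}8^{-l}$. Conditionally on all other variables, $\mu'\in\Delta(u)$ therefore has probability $\lesssim j^2(md)^{-3}$. This proves (9).

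*Step 3: covering.* Within the class, choose a maximal subset $Z_i'\subset Z_i$ such that every ball of radius $r\ge1/m$ contains $z_\mu$ for at most $(mr)^3$ indices $\mu\in Z_i'$. Since the class has bounded diameter, $\#Z_i'\lesssim m^3$.

By maximality, each $z_\mu$ with $\mu\in Z_i$ in the class lies in a ball of some radius $r\ge1/m$ that contains at least $(mr)^3/2$ points of $Z_i'$. Necessarily $r\lesssim1$. The Vitali covering lemma now gives a cover of these $z_\mu$ by balls with

$$\sum r^3\lesssim m^{-3}\#Z_i'.$$

Let $n_i=\#(Z_i'\cap\Delta(u))$. By (9) and a dyadic decomposition in $\rho$,

$$\mathbb E\,n_i\asymp m^{-3}\#Z_i',\qquad\mathbb E\,n_i^2\lesssim j^3m^{-3}\#Z_i'.$$

Cauchy–Schwarz gives $\Pr(n_i>0)\gtrsim j^{-3}m^{-3}\#Z_i'$. Summing in $i$ and using (8), we find $\sum_im^{-3}\#Z_i'\lessapprox\lambda^b$.

Finally, replace each radius $r$ by a constant multiple of $r+\lambda^\varepsilon/m$, and collect the classes. This gives (b) and (c). ∎

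**Corollary 1.** *If $\Phi$ has point exponent $a$, then $L_j(\Phi)\lessapprox\lambda^{a/2}$. If $\Phi$ has curve exponent $b$, then*

$$\lambda^{(1-b)/2}\lessapprox L_j(\Phi)\lessapprox\lambda^{b/2}. \tag{10}$$

*Consequently $b\ge1/2$ for every frame, and $a+b\ge1$ for any one frame that has both exponents.*

*Proof.* The first claim follows from (2) and $\|F_j\|_2\asymp\lambda$.

For the lower bound in (10), let $\mathcal R\phi(\omega,v)$ be the integral of $\phi$ over the line with normal angle $\omega$ and offset $v$. The Fourier slice theorem gives

$$\|\phi_i^j\|_\infty\lesssim\|\hat\phi_i^j\|_1\lesssim\lambda^2\iint|\mathcal R\phi_i^j|\,dv\,d\omega.$$

The restriction of $\zeta$ to a line is a sum of straight arcs with total weight $O((1+|v|)^{-2})$. Also $\|F_j*\nu\|_2\lesssim\lambda^{1/2}$ for each arc $\nu$. Hence

$$\sum_i|\mathcal R\phi_i^j(\omega,v)|\lessapprox\lambda^{(1+b)/2}(1+|v|)^{-2},\qquad\text{so}\qquad\sum_i\|\phi_i^j\|_\infty\lessapprox\lambda^{(5+b)/2}.$$

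The lower bound follows, because by (4)

$$\lambda^4\lesssim\Big(\sum_i\|\phi_i^j\|_2\Big)^2\le\sum_i\|\phi_i^j\|_1\cdot\sum_i\|\phi_i^j\|_\infty .$$

For the upper bound, let $E_i\subset\mathbb R^2$ be the projection of $\bigcup\mathcal B_i$, so that $|E_i|\lesssim H_i$. Expanding in curvelets and using Proposition 2(a),(b) gives $\sum_i\|\phi_i^j\|_{L^1(E_i^c)}\lesssim\lambda^{C-N}$. On the sets $E_i$ we have

$$\sum_i\|\phi_i^j\|_{L^1(E_i)}\lesssim\sum_i\|\phi_i^j\|_2H_i^{1/2}\lessapprox\lambda^{1+b/2}.\qquad∎$$

Thus a frame that improves on wavelets for curves must represent points badly. By (5), this already forces one kind of incoherence.

### 3.3 Cluster Coherence

For straight lines, the next lemma corresponds to the $L^{3/2}\to L^3$ estimate for the Radon transform [16]. We prove it with Córdoba's $L^2$ argument [4] and Yomdin's approach to near-critical values [19].

**Lemma 4.** *Let $\mathcal A\subset GL_2(\mathbb R)$ be compact, let $x\in\mathbb R^2$, and let $\mathcal B$ be a finite family of balls with $1/m\le r_B\lesssim1$. Put $H=\sum r_B^3$ and*

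$$p(y)=\big|\{A\in\math A:\ \text{the lift of }y+A(\tau-x)\text{ meets a ball of }\mathcal B\}\big|.$$

*There is $K\lessapprox1$, independent of $x$ and $\mathcal B$, such that*

$$|\{y:p(y)>K\sigma\}|\lessapprox\sigma^{-3}H^2\qquad(\lambda^{-1}\le\sigma\le1).$$

*Proof.* Parametrize $\tau$ by arclength and write

$$v(t)=\tau(t)-x,\qquad R(t)=|v(t)|,\qquad d(t)=|v(t)\wedge\tau'(t)|.$$

The set $\{R\le s\}$ lies in $O(1)$ intervals of length $O(s)$. Hence $\int(R+1/m)^{-1}dt\lesssim j$.

*Step 1: one ball.* Let $B=B(z,r)$ with $z=(x_B,\pm e_B)$. If a lift meets $B$, then it stays in a fixed dilate $B^*$ for a parameter interval of length $\gtrsim r$. Let $k_{B,t}(y)$ be the measure of the set of $A\in\mathcal A$ for which the lift at parameter $t$ lies in $B^*$.

Write $A=(a_{kl})$ using the basis $(\tau'(t),\tau'(t)^\perp)$ in the domain and $(e_B^\perp,e_B)$ in the range. Then $|v_2|=d$, and the condition implies

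$$|a_{21}|\lesssim r,\qquad|(y-x_B)_1+a_{11}v_1+a_{12}v_2|\lesssim r,\qquad|(y-x_B)_2+a_{21}v_1+a_{22}v_2|\lesssim r^2.$$

Put $\ell=R+r$ and $\kappa=r+d/\ell$. These inequalities confine $y$ to a rectangle $\Pi$ of size $\asymp\ell\times\kappa\ell$, whose first side is parallel to $e_B^\perp$. They confine the first row of $A$ to a set of measure $O(r/\ell)$, and the second row to a set of measure $O(r^3/(\kappa\ell))$. Thus

$$r^{-1}k_{B,t}\lesssim r^3\,1_\Pi/|\Pi|.$$

For two such rectangles at an angle $\vartheta$, elementary geometry gives

$$\frac{|\Pi\cap\Pi'|}{|\Pi|\,|\Pi'|}\lesssim\frac1{\ell\ell'\max(\vartheta,\kappa,\kappa')}. \tag{11}$$

*Step 2: two integral estimates.* Let $I=\{t:d\le\sigma(R+\sigma)\}$. Call the pair $(B,t)$ *thin* if $r_B\le\sigma$ and $t\in I$, and *thick* otherwise. Thick pairs have $\kappa\ge\sigma$. Partition the orientations into intervals $J$ of length $\asymp\sigma$, and set

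$$k_0=\sum_Br_B^{-1}\int_{(B,t)\text{ thick}}k_{B,t}\,dt,\qquad k_J=\sum_{\pm e_B\in J}r_B^{-1}\int k_{B,t}\,dt.$$

By (11),

$$\int k_0^2\,dy+\sum_{J\not\sim J'}\int k_Jk_{J'}\,dy\lesssim j^2\sigma^{-1}H^2, \tag{12}$$

where $J\not\sim J'$ means that the intervals are neither equal nor adjacent.

*Step 3: thin pairs have few directions.* We claim that the orientations of $\tau'(t)$, $t\in I$, can be covered by $\lessapprox1$ intervals of length $\sigma$. This is clear on $\{R\le\sigma\}$.

For the rest, divide the parameter circle into $O(\lambda^\varepsilon)$ pieces of length at most $\lambda^{-\varepsilon}$. On each piece, approximate $\tau$ within $\lambda^{-10}$ in $C^1$ by a Taylor polynomial whose degree depends only on $\varepsilon$. Define $\bar R,\bar d$ from this polynomial. The set

$$\{\bar d^2\le9\sigma^2\bar R^2,\ \bar R^2\ge\sigma^2/4\}$$

is given by polynomial inequalities, so it consists of $O(1)$ intervals. It contains the part of $I\cap\{R\ge\sigma\}$ in that piece, and on it we have $d\le4\sigma R$ and $R\ge\sigma/4$.

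On each of these intervals $|(\arg v)'|=d/R^2\le4\sigma/R$, so $\arg v$ varies by $O(j\sigma)$. Moreover $\tau'$ makes an angle $O(\sigma)$ with $\pm v$ there. The claim follows.

*Step 4: conclusion.* Let $A$ be counted by $p(y)$, and consider the parameter interval from Step 1. Either at least half of it is thick, or at least half is thin. Matrices of the first kind have measure $O(k_0(y))$. Let $p_J(y)$ be the measure of those of the second kind for which $\pm e_B\in J$. Then $p_J\lesssim k_J$.

Such a matrix maps one of the intervals from Step 3 to within $O(\sigma)$ of the orientations perpendicular to $J$. So also $p_J\le K'\sigma$ for some $K'$ with $1\le K'\lessapprox1$.

Take $K$ to be a large constant multiple of $K'$. If $p(y)>K\sigma$, then either $k_0(y)\gtrsim\sigma$ or $\sum_Jp_J(y)\ge6K'\sigma$. In the second case,

$$\sum_{J\not\sim J'}k_Jk_{J'}\gtrsim\Big(\sum_Jp_J\Big)^2-3K'\sigma\sum_Jp_J\gtrsim\sigma^2.$$

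Chebyshev's inequality and (12) finish the proof. ∎

**Proposition 3.** *Let $\Phi$ have curve exponent $b<1$, and write $L=L_j(\Phi)$. There is a cluster $T$ with*

$$\|\mathcal C_j\|_{T^c}\lesssim\lambda^{C-N},\qquad\mu_c(T)\lessapprox L^{1/3}\lambda^{-2(1-b)/3}.$$

*Proof.* Let $(i,\alpha)\in T$ when the lift of $\alpha^{-1}\tau$ meets a ball of the family $\mathcal B_i$ from Proposition 2.

Up to a bounded factor, $\langle\mathcal C_j,U_\alpha\gamma_\mu\rangle$ is the pairing of a packet at $z_\mu$ with $O(1)$ arcs lying on $\alpha^{-1}\tau$. By Lemma 3, the integral of its modulus over all $\alpha$ is $O(\lambda)$. If $\mu\in Z_i$, the integral over $\{\alpha:(i,\alpha)\notin T\}$ is negligible, by Proposition 2(b). Expanding $\phi_i^j$ in curvelets and using Proposition 2(a) proves the first estimate.

Next fix $x$, and write $\alpha^{-1}(x')=y+A(x'-x)$. The image of $d\alpha$ is at most a constant times $dy\,dA$ on $\mathbb R^2\times\mathcal A$, for a fixed compact $\mathcal A\subset GL_2(\mathbb R)$. Hence

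$$\int_{\{\alpha:(i,\alpha)\in T\}}|U_\alpha\phi_i^j(x)|\,d\alpha\lesssim\int|\phi_i^j(y)|\,p_i(y)\,dy,$$

where $p_i$ is the function of Lemma 4 for $\mathcal B_i$.

Let $\lambda^{-1}\le\sigma\le1$. Split the last integral into the set $\{p_i\le K\sigma\}$ and the dyadic level sets above it. Apply Cauchy–Schwarz and Lemma 4 on each level set. This gives

$$\int|\phi_i^j|\,p_i\lessapprox\sigma\|\phi_i^j\|_1+\sum_{k\ge0}(2^k\sigma)^{-1/2}H_i\|\phi_i^j\|_2\lesssim\sigma\|\phi_i^j\|_1+\sigma^{-1/2}H_i.$$

Summing in $i$ yields $\mu_c(T)\lessapprox\sigma L+\sigma^{-1/2}\lambda^{b-1}$. Choose $\sigma=(\lambda^{b-1}/L)^{2/3}$, which lies in $[\lambda^{-1},1]$ by (10). ∎

### 3.4 Arbitrary Sparsifying Dictionaries

**Theorem 1.** ASYMPTOTIC SEPARATION USING ARBITRARY SPUN FRAMES. *Let $\Phi_1$ have point exponent $a$ and $\Phi_2$ curve exponent $b$, with $2a+b<1$. Let $f$ be as in (1), and choose either*

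- *(i) $w_j=2^{-\eta j}L_j(\Phi_2)$ with $\ \frac32a<\eta<1-b-\frac12a$, or*
- *(ii) $w_j=2^{\theta j}$ with $\ \frac16(3a+5b-4)<\theta<\frac12(1-3a-b)$.*

*Then every solution of* (SPUN) *satisfies, for every $N$,*

$$\|\mathcal P_j^\star-\mathcal P_j\|_2+\|\mathcal C_j^\star-\mathcal C_j\|_2=O(2^{-Nj}),\qquad j\to\infty.$$

*Proof.* We have $\mathcal P_j=\sum_kP_k$, where $P_k(x)=\lambda^{3/2}G(\lambda(x-x_k))$ for a fixed Schwartz function $G$. Let $T_1$ consist of the pairs $(i,\alpha)$ for $\Phi_1$ such that, for some $k$,

$$|\alpha^{-1}x_k|\le\lambda^\varepsilon\qquad\text{and}\qquad|\langle P_k,U_\alpha\phi_i^j\rangle|>\lambda^{-N}.$$

When $|\alpha^{-1}x_k|\le\lambda^\varepsilon$, apply Lemma 2(a) to $\lambda^{-3/2}\zeta\,U_\alpha^{-1}P_k$. For the other $\alpha$, use (7) and the decay of $\zeta$. This gives

$$|T_1|\lessapprox\lambda^a,\qquad\|\mathcal P_j\|_{T_1^c}\lesssim\lambda^{C-N}.$$

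Take $T_2$ from Proposition 3. By Corollary 1, the two quantities in (6) are $\lessapprox$

$$w_j\lambda^{3a/2}L_2^{-1}\qquad\text{and}\qquad w_j^{-1}\lambda^{a/2-2(1-b)/3}L_2^{1/3}.$$

Now use (10). In case (i) these are $\lessapprox\lambda^{3a/2-\eta}$ and $\lessapprox\lambda^{\eta+a/2-(1-b)}$. In case (ii) they are $\lessapprox\lambda^{\theta-(1-3a-b)/2}$ and $\lessapprox\lambda^{(3a+5b-4)/6-\theta}$. For small $\varepsilon$ both quantities tend to zero. Proposition 1 then bounds the error by $O(\lambda^{C-N})$, and $N$ is arbitrary. ∎

The interval in (i) is never empty under the hypothesis. By (ii), no weight is needed when $a=0$ and $b<4/5$. Since the error decays rapidly, the reconstructions $\sum_{j\ge j_0}F_j*\mathcal P_j^\star$ and $\sum_{j\ge j_0}F_j*\mathcal C_j^\star$, with $j_0$ large, differ from $\mathcal P$ and $\mathcal C$ only by smooth functions.

For $a=0$ the threshold is sharp. Taking the same wavelet frame twice gives $a=0$ and $b=1$. In that case one of $(f_j,0)$ and $(0,f_j)$ solves (SPUN), whatever the weight.

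By Corollary 1, the best possible exponents are $a=0$ and $b=1/2$. All pairs of frames attaining them have the same critical weights.

**Theorem 2.** OPTIMALLY SPARSE DICTIONARIES. *Let $\Phi_1$ have point exponent $0$ and $\Phi_2$ curve exponent $1/2$. Let $f$ be as in (1), and let $w_j=2^{\theta j}$.*

- *If $|\theta|<1/4$, then* (SPUN) *separates with error $O(2^{-Nj})$ for every $N$.*
- *If $\theta>1/4$, then $\mathcal P_j^\star=0$ for all large $j$.*
- *If $\theta<-1/4$, then $\mathcal C_j^\star=0$ for all large $j$.*

*Proof.* The first assertion is Theorem 1(ii). By Lemma 1(b) and Corollary 1, each of the two spun norms is at most $O(L_1L_2)\lessapprox\lambda^{1/4}$ times the other. If $\theta>1/4$, then $w_j\|S\|_{\Phi_1}>\|S\|_{\Phi_2}$ for all nonzero $S\in\mathcal H_j$ of finite spun norm. The triangle inequality makes $(0,f_j)$ the only solution. The case $\theta<-1/4$ is symmetric. ∎

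### 3.5 Sparsity Equivalence without Spinning

The original problem of [9] is

$$(\mathrm{SEP})\qquad\min\ \|\Psi^TS_1\|_1+\|\Phi^TS_2\|_1\quad\text{subject to }S_1+S_2=f_j,$$

where $\Psi$ consists of radial or Meyer wavelets. Following [9], call two tight frames *sparsity equivalent* if, for every $0<p\le1$, the rows and columns of their cross-Grammian are uniformly bounded in $\ell_p$. This property alone does not transfer the success of (SEP).

**Theorem 3.** FAILURE FOR A FRAME EQUIVALENT TO CURVELETS. *There is a Parseval frame $\Phi$, sparsity equivalent to curvelets and with curve exponent $1/2$, that has the following property. If $\tau$ in (1) is any unit circle, traversed once at constant speed, then all solutions of* (SEP) *satisfy*

$$\liminf_{j\to\infty}\frac{\|S_2-\mathcal C_j\|_2}{\|\mathcal P_j\|_2+\|\mathcal C_j\|_2}>0.$$

*Proof.* Let $E$ be a smooth unimodular Fourier multiplier equal to $e^{i(|\xi|-\pi/4)}$ for $|\xi|\ge1$. For each curvelet $\gamma_\mu$, put into $\Phi$ four copies of $\frac14(I-E^*)\gamma_\mu$ and one copy of $\frac12(I+E^*)\gamma_\mu$. By the parallelogram law $\Phi$ is a Parseval frame, and

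$$\|\Phi^Th\|_1=\|\Gamma^T(I-E)h\|_1+\tfrac12\|\Gamma^T(I+E)h\|_1 .$$

The operator $(E^*)^k$ maps $\gamma_\mu$ to a packet at $(x_\mu+ke_\mu,\pm e_\mu)$, because $|\xi|-\langle e_\mu,\xi\rangle$ has bounded rescaled derivatives on $\operatorname{supp}\hat\gamma_\mu$. Lemma 3 therefore gives curve exponent $1/2$. The curvelet matrices of $I$ and of the wave propagator $E$ have rows and columns bounded in every $\ell_p$ [1]. This gives sparsity equivalence.

Let $x_0$ be the center of the circle, and define $\psi$ by

$$\hat\psi(\xi)=(2\pi|\xi|)^{-1/2}V(|\xi|/\lambda)e^{-ix_0\cdot\xi}.$$

For each fixed $k$ and every $q$,

$$|\langle E^k\psi,\gamma_\mu\rangle|\lesssim_q\lambda^{1/4}\big(1+\lambda|\langle e_\mu,x_\mu+ke_\mu-x_0\rangle|+m|x_\mu+ke_\mu-x_0|\big)^{-q}. \tag{13}$$

Since $\|\psi\|_2^2\asymp\lambda$, it follows that $n_k:=\|\Gamma^TE^k\psi\|_1\asymp\lambda^{3/4}$. For different $k$ these coefficient sequences have disjoint supports, up to negligible errors.

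The asymptotic expansion of the Bessel function $J_0$ gives $\mathcal C_j=(E+E^{-1})\psi$, plus terms of the same type that are smaller by a factor $\lambda$. Now

$$(I-E)(E+E^{-1})=E^{-1}-I+E-E^2,\qquad(I-E)(E+E^{-1}+I)=E^{-1}-E^2.$$

Adding a spurious point at the center therefore lowers the norm:

$$\|\Phi^T(\mathcal C_j+\psi)\|_1\le\|\Phi^T\mathcal C_j\|_1-\tfrac12(n_0+n_1)+o(\lambda^{3/4}).$$

On the other hand, $\|\Psi^T(\mathcal P_j-\psi)\|_1\lesssim\lambda^{1/2}$. Comparison with the pair $(\mathcal P_j-\psi,\mathcal C_j+\psi)$ shows that every solution obeys

$$\|\Phi^TS_2\|_1\le\|\Phi^T\mathcal C_j\|_1-n_0/4.$$

By (13) there is an index set $T$ with $\#T\lesssim\lambda^{1/2}$ outside which $\Phi^T\mathcal C_j$ has $\ell_1$ norm at most $n_0/8$. Thus

$$\|\Phi^TS_2\|_1\ge\|\Phi^T\mathcal C_j\|_1-n_0/8-(\#T)^{1/2}\|S_2-\mathcal C_j\|_2.$$

The last two inequalities give $\|S_2-\mathcal C_j\|_2\gtrsim\lambda^{1/2}\asymp\|\mathcal P_j\|_2+\|\mathcal C_j\|_2$. ∎

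## 4. Conclusion

For points and smooth closed curves in the plane, incoherence need not be assumed once the frames are spun over affine maps. Sparsity for curves forces the frame elements to have small supports in phase space, and a moving curve is seldom tangent to such a support. When $2a+b<1$ this gives separation up to smooth functions, regardless of how the frames were built. Without spinning, a frame as sparse as curvelets can couple a circle to its center and defeat the minimization.

Three questions remain open here. For $a>0$ we do not know whether $2a+b<1$ can be relaxed to $a+b<1$, the condition that no single frame can meet. Theorem 2 does not cover $\theta=\pm1/4$. Finally, Definition 1 requires rapidly decaying tails, so frames with only finitely smooth generators would need a quantitative version of the argument.
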